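# Tensor Regression with Exact Oracle Properties under an Unknown Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle that knows the $D$-dimensional subspace containing the coefficient of a tensor regression needs $D$ samples. With $n$ samples and noise variance $\eta^2$, its error is about $\eta^2D/(n-D)$ per response. In this paper, we show that a single polynomial-time estimator matches both numbers up to a factor $1+\varepsilon$. The result covers fiber-wise and slice-wise sparsity, mode-wise low-rankness, sums of tensors that are low-rank in different modes, and decompositions whose terms factor fewer than half of the modes. The estimator is not given the structure, the noise level or the covariance of the Gaussian design, apart from bounds on its spectrum. No minimum signal strength or incoherence is assumed. The method combines two independent gradient chains with a nonconvex penalty that couples the modes multiplicatively. A matching lower bound holds for all estimators.

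## 1. Introduction

Covariates in imaging and spatio-temporal studies are often multi-way arrays, and tensor regression relates them linearly to a response (Zhou et al., 2013; Raskutti et al., 2019). The coefficient usually has far more entries than there are samples, so it is assumed to lie in an unknown member of a family of small subspaces. The natural benchmark is the oracle that is told the subspace and runs least squares on it. For a Gaussian design, neither the sample size nor the prediction error of this oracle depends on the design covariance.

Known efficient estimators fall short of this benchmark. Convex regularization (Lounici et al., 2011; Raskutti et al., 2019) and projected gradient descent (Chen et al., 2019) give the right order for several structures, but lose factors that grow with the condition number of the design. Even for an isotropic design, the group Lasso with few large groups needs about twice the oracle's sample size. The state evolution of James–Stein message passing removes this factor, again for isotropic designs (Donoho et al., 2013). For sums of tensors that are low-rank in different modes, Tomioka & Suzuki (2013) bound the denoising error under an incoherence condition. Following Gui et al. (2016), Wang et al. (2025) use SCAD and MCP penalties to seek oracle rates under restricted strong convexity and a minimum signal strength. They leave tensor decompositions as an open direction.

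In this paper, we prove that the oracle itself can be matched in polynomial time, at every sample size above $(1+\varepsilon)D$. To our knowledge, no such guarantee was available for any of our structures when the covariance is unknown. In this regime the covariance is in general not estimable, and the design need not be injective on differences of two structured tensors. Both debiasing and restricted isometry arguments are therefore unavailable.

Our approach uses the fact that the subspace has far fewer parameters than the coefficient. We run two gradient chains on independent batches, inside subspaces whose dimension may exceed $n$. Each chain is then a poor estimator, but inner products between the chains measure the energy of the coefficient in every structured subspace. From these energies we select a subspace of dimension about $D$, refit, and repeat.

Several ingredients have precedents. Kong & Valiant (2018) use independent samples to evaluate polynomials in an unknown covariance. The division into head and tail steps is due to Hegde et al. (2015). Our tail step is a clipped flip-flop iteration (Dutilleul, 1999). Links between such scaling methods and slice rank appear in Bürgisser et al. (2018), Derksen (2022) and the preprint arXiv:2612.27001. All proofs are in the Supplementary Materials.

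## 2. Preliminary

We identify $(\mathbb R^d)^{\otimes M}$ with $\mathbb R^p$, where $p=d^M$. A tensor with $M$ predictor modes and $q$ response entries is a $p\times q$ matrix. It belongs to a subspace of $\mathbb R^p$ if all its columns do. The norm $\|\cdot\|$ is the Frobenius norm, $P_V$ is the orthogonal projection onto $V$, and $P^\perp=I-P$. An operator on some modes acts as the identity on the others.

**Blocks** Given subspaces $V_1,\dots,V_M\subseteq\mathbb R^d$ and a set $S$ of modes, let
$$\Pi_S=\prod_{k\in S}P_{V_k}\prod_{k\notin S}P_{V_k}^\perp .$$
These $2^M$ projections are mutually orthogonal and sum to the identity.

**Cross-Gram Matrices** Let $F_{(k)}$ be the mode-$k$ unfolding of $F$. The cross-Gram matrix of $(F,F')$ in mode $k$ is the symmetric part $\Gamma$ of $F_{(k)}F_{(k)}'^\top$. It satisfies $\operatorname{tr}(H\Gamma)=\langle F,HF'\rangle$ for symmetric $H$. Several modes may be merged and treated as one.

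## 3. Problem Formulation

### 3.1. Tensor Regression

We observe $n$ samples from
$$Y^{(i)}=\langle X^{(i)},A^\star\rangle+E^{(i)},\qquad X^{(i)}\in\mathbb R^p,\quad Y^{(i)}\in\mathbb R^q .$$
The response may be a tensor of any shape with $q$ entries. Stacking samples as rows gives $Y=XA^\star+E$. The loss is the excess prediction error $\|\widehat A-A^\star\|_\Sigma^2=\|\Sigma^{1/2}(\widehat A-A^\star)\|^2$, where $\Sigma$ is the covariance of $X^{(i)}$.

### 3.2. Proposed Problem

Fix $1\le s\le M-1$, sets $S_1,\dots,S_R$ of $s$ predictor modes each, and vectors $u_{j,k}\in\mathbb R^d$. The oracle knows the subspace
$$\mathcal V^\circ=\Big\{\sum_{j=1}^R\Big(\bigotimes_{k\in S_j}u_{j,k}\Big)\otimes B_j:\ B_j\text{ arbitrary on the modes outside }S_j\Big\}.$$
We discard redundant terms, so that the products belonging to the same set of modes are linearly independent. Put
$$D=Rd^{M-s},\qquad \mathsf r=\frac{q\eta^2D}{n-D},$$
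where $\eta^2$ is the noise variance.

**Sparsity** Here all $S_j$ equal one set $S$ and the $u_{j,k}$ are coordinate vectors. Fixing the indices in $S$ partitions the coordinates into groups, of which $R$ are active. The case $s=M-1$ is fiber-wise sparsity and $s=M-2$ is slice-wise sparsity.

**Low-rankness** Here the sets and vectors are arbitrary. For $s=1$ and a common mode, this is mode-wise rank at most $R$. For $s=1$ in general, it is slice rank at most $R$, the latent model of Tomioka & Suzuki (2013). Larger $s$ includes CP and Tucker decompositions of $s$ modes, and their sums over overlapping sets of modes.

### 3.3. Nonconvex Regularization

For tensors $F,F'\in E_1\otimes\cdots\otimes E_K\otimes E_0$, we use the objective
$$\Phi(H)=\langle F,(H_1\otimes\cdots\otimes H_K)F'\rangle-\sum_{k=1}^K\lambda_k\log\det H_k,\qquad 0\prec H_k\preceq I. \tag{1}$$
If $K=1$ and $F=F'$, its minimum is a nonconvex penalty on the singular values of $F_{(1)}$. It charges $\sigma^2$ when $\sigma^2\le\lambda_1$, and $\lambda_1+\lambda_1\log(\sigma^2/\lambda_1)$ otherwise. For $K>1$, the matrices $H_k$ rescale the modes. Such rescaling preserves slice rank, which is why no incoherence is needed.

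## 4. Main Theory

### 4.1. Preliminaries

Fix $M\ge2$, $\kappa\ge1$ and $\varepsilon\in(0,1]$. Let $T\ge\log_2n$ be the number of rounds of the algorithm, and let $\Lambda=\log(npqT)$.

**Assumption 1** (Design). *The $X^{(i)}$ are independent $N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The noise entries are independent $N(0,\eta^2)$ and independent of the design, with $\eta\ge0$.*

This is Assumption 4 of Wang et al. (2025) for identically distributed independent samples, together with Gaussian noise. The matrix $\Sigma$ need not have any tensor structure.

**Assumption 2** (Size). *We have $n\ge(1+\varepsilon)D$ and $\Lambda\le cd$. In the low-rank case, also $s<M/2$ and $R^s\le cd$.*

### 4.2. Statistical Error Analysis

**Theorem 3** (Exact oracle property). *There are $c,C>0$, depending only on $(M,\kappa,\varepsilon)$, with the following property. Under Assumptions 1 and 2, for every $\mathcal V^\circ$ and every $A^\star\in\mathbb R^{p\times q}$, the output of Algorithm 1 satisfies*
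$$\|\widehat A-A^\star\|_\Sigma^2\le(1+\varepsilon)\frac{q\eta^2D}{n-D}+C\|P_{\mathcal V^\circ}^\perp A^\star\|^2+C2^{-T}\|A^\star\|^2$$
*with probability at least $1-1/n$. The algorithm receives only the data and $(\kappa,\varepsilon,T)$. It uses $\mathrm{poly}(n,p,q,T)$ arithmetic operations and symmetric eigendecompositions.*

If $A^\star\in\mathcal V^\circ$, the second term vanishes and the third decays geometrically. Without noise, this gives recovery from $(1+\varepsilon)D$ samples. The components of $A^\star$ may be arbitrarily weak or unbalanced, and may nearly cancel.

The next statement follows from a classical argument and shows that Theorem 3 is sharp.

**Theorem 4** (Optimality). *Under the same assumptions, let $\eta>0$ and $A^\star\in\mathcal V^\circ$. The loss of least squares on $\mathcal V^\circ$ lies between $(1-\varepsilon)\mathsf r$ and $(1+\varepsilon)\mathsf r$ with probability at least $1-1/n$. Every estimator, even one that knows $\mathcal V^\circ$, $\Sigma$ and $\eta$, satisfies*
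$$\sup_{A^\star\in\mathcal V^\circ}\mathbb P\big(\|\widehat A-A^\star\|_\Sigma^2\ge(1-\varepsilon)\mathsf r\big)\ge1-1/n .$$
*For mode-wise low-rankness, this remains true under any fixed lower bound on the $R$ nonzero singular values.*

The last sentence determines which oracle can be matched. The low-rank oracle of Wang et al. (2025) knows both singular subspaces of the unfolding and fits only $R^2$ parameters. No estimator attains its error uniformly when $d^{M-1}\gg R$, so the dimension-free rate in their Theorem 6 cannot hold as stated. The oracle that knows only the mode subspace can be matched, with no signal condition.

Their two remaining structures admit no analogue of Theorem 3. Entry-wise sparsity costs a logarithmic factor in the absence of a signal condition (Raskutti et al., 2011). A $d\times d$ slice of rank $R\ll d$ has about $2Rd$ parameters, twice the number left once its column space is known.

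The condition $s<M/2$ also appears necessary, apart from the boundary case. For $s>M/2$ and $R=1$, the model contains all rank-one tensors and $D\ll d^{M/2}$. Luo & Zhang (2024) give low-degree evidence that efficient methods need about $d^{M/2}$ samples for that class.

## 5. Optimization Algorithm

The constants $\beta,\delta,\theta_1,\ell_0,\ell_1,L,C_2$ below depend only on $(M,\kappa,\varepsilon)$ and are fixed in the proofs.

**Working Subspaces** In the sparse case, $\mathfrak K_\ell$ consists of the coordinate subspaces made of at most $\ell R$ groups. In the low-rank case, it consists of the subspaces
$$\mathcal K(V,W)=\sum_{|J|=s+1}\Big(\bigotimes_{k\in J}V_k\Big)\otimes(\mathbb R^d)^{\otimes J^c}+\sum_{|S|=s}W_S\otimes(\mathbb R^d)^{\otimes S^c},$$
where $W_S\subseteq\bigotimes_{k\in S}V_k$ and all $V_k,W_S$ have dimension at most $\ell R$. The corresponding projection is $\sum_{|J|>s}\Pi_J+\sum_{|S|=s}P_{W_S}\Pi_S$. Since $R^s\le cd$,
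$$\dim\mathcal K(V,W)\le d^{M-s}\sum_S\dim W_S+2^M\ell^{s+1}cD. \tag{2}$$
A tensor has *level* $\ell$ if it lies in a member of $\mathfrak K_\ell$. Tensors in $\mathcal V^\circ$ have level 1, and levels add under sums.

**Head Step** In the sparse case, $\mathrm{Head}_\ell(F,F')$ keeps the $\ell R$ groups on which the inner product of $F$ and $F'$ is largest. In the low-rank case it returns $\mathcal K(V,W)$, built as follows. The space $V_k$ is spanned by the top $\ell R$ eigenvectors of the mode-$k$ cross-Gram matrix. The space $W_S$ is spanned by the top $\ell R$ eigenvectors of the cross-Gram matrix of $(\Pi_SF,\Pi_SF')$ on $\bigotimes_{k\in S}V_k$. If fewer than $\ell R$ are available, all are kept.

**Flip-Flop Iteration** Given weights $\lambda_k\in[\beta\lambda,\lambda]$, start from $H_k=I$. Let $\Gamma_k$ be the mode-$k$ cross-Gram matrix of $F$ and $(\bigotimes_{j\ne k}H_j)F'$. By the KKT conditions, the minimizer of (1) in $H_k$ is obtained by applying $x\mapsto\lambda_k/\max(x,\lambda_k)$ to $\Gamma_k$. Apply the best of these $K$ updates until none lowers $\Phi$ by more than $\delta\lambda R$. Return the span $Z_k$ of the eigenvectors of $H_k$ with eigenvalue at most $\beta$.

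**Tail Step** In the sparse case, $\mathrm{Tail}(F,F';\omega)=\mathrm{Head}_1(F,F')$. In the low-rank case, put $\lambda=\ell_1\omega/(\delta R)$ and proceed in two stages.

1. For each set $J$ of $M-s+1$ modes, run flip-flop on those modes, with all weights $\lambda$ and with $1/2$ in place of $\beta$. Let $V_k$ be the sum of the spaces returned for mode $k$.
2. For each $S$ with $|S|=s$, run flip-flop on $(\Pi_SF,\Pi_SF')$. The merged mode $\bigotimes_{k\in S}V_k$ has weight $\lambda$, and each $V_k^\perp$ with $k\notin S$ has weight $\beta\lambda$. Let $W_S$ be the space returned for the merged mode.

Let $V_k^+$ be the sum of $V_k$ and all spaces returned for $V_k^\perp$. The output is $\mathcal K(V^+,W)$.

**Algorithm 1** Two-Chain Subspace Refitting

**Require:** $\kappa,\varepsilon,T$. Put $\varepsilon_1=\varepsilon^2/100$ and $g=\lceil768\cdot16^M\kappa^2\rceil$.

1. Set aside $2L+1$ batches of size $n'=\lfloor\varepsilon_1n/(2L+1)\rfloor$. They are $(X_j,Y_j)$ and $(X_j',Y_j')$ for $0\le j<L$, and a validation batch. The other $n_0$ samples form the main sample $(X,Y)$. Write $\widehat A_{\mathcal V}$ for its least squares fit on $\mathcal V$. If $Y=0$, return $0$.
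2. For every model allowed by Assumption 2, namely a sparse pair $(S,R)$ or a low-rank pair $(s,R)$, set $\mathcal V=\{0\}$ and $u=u_0:=2\kappa(1+C_2)\|Y\|^2/n_0$. Repeat the following round $T$ times.
   - Set $F_0=F_0'=\widehat A_{\mathcal V}$.
   - For $j=0,\dots,L-1$, compute $\widehat G_j=X_j^\top(Y_j-X_jF_j)/n'$, and likewise $\widehat G_j'$ from the primed quantities. Let $P_j$ project onto $\mathrm{Head}_{g(1+g)^j(\ell_0+1)}(\widehat G_j,\widehat G_j')$. Set $F_{j+1}=F_j+P_j\widehat G_j/\kappa$ and $F_{j+1}'=F_j'+P_j\widehat G_j'/\kappa$.
   - Set $\mathcal V=\mathrm{Tail}(F_L,F_L';\theta_1u)$, record $\widehat A_{\mathcal V}$, and halve $u$.

**Output:** the recorded fit with the smallest validation error.

The rounds for a model stop early if a flip-flop call exceeds $Cd(T+\Lambda)$ updates. The running time is therefore polynomial on every input.

## 6. Conclusions and Future Work

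For the structures studied here, not knowing the subspace or the design covariance costs an arbitrarily small fraction of the oracle's samples and error, even in polynomial time. Our constant $c$ deteriorates rapidly with $\kappa$, and we make no claim about performance at moderate dimensions. We treated equal mode dimensions and structure in the predictor modes. Dependent samples, growing $\kappa$ and the boundary $s=M/2$ remain open.

# Supplementary Materials

## A. Proofs of the Theoretical Results

Constants $C$ depend only on $(M,\kappa,\varepsilon)$, and constants $C_M$ only on $M$. The constant $c$ of Assumption 2 is chosen last, and no other constant depends on it. In particular, $d$ is large and $\ell R\le d^{1/s}$ in the low-rank case for every constant level $\ell$ used by the algorithm.

We use Bernstein's inequality, Gaussian concentration, and the following standard facts for an $n\times m$ standard Gaussian matrix $Z$ with $m<n$.

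- We have $\sigma_{\min}(Z)\ge\sqrt n-\sqrt m-x$ with probability at least $1-e^{-x^2/2}$.
- For an independent standard Gaussian vector $z$, the variable $\|Z^+z\|^2$ is distributed as a ratio $\chi^2_m/\chi^2_{n-m+1}$ of independent variables.

### A.1. Test Projections and Nets

In the sparse case, let $\mathfrak P_\ell$ be the set of projections onto members of $\mathfrak K_\ell$. Put $\varrho=D$ and $h=R\Lambda$.

In the low-rank case, a *generator* is a projection onto a subspace of dimension at most $\ell R$ of one of the following spaces:

- a single mode;
- a product $\bigotimes_{k\in S}V_k$ with $|S|=s$ and $\dim V_k\le\min(\ell R,d^{1/s})$.

Let $\mathfrak P_\ell$ consist of the orthogonal projections that are signed sums of at most $8^M$ products, each of between $1$ and $2M+1$ generators. Put $\varrho=Rd^{M-1}$ and $h=Rd\Lambda$.

In both cases, members of $\mathfrak P_\ell$ have rank at most $C_M\ell\varrho$. For the constant levels used by the algorithm, $\mathfrak P_\ell$ contains the projections onto members of $\mathfrak K_\ell$. Assumption 2 gives
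$$\varrho h\le cD^2,\qquad \Lambda\le h\le cD,\qquad D\le\varrho. \tag{3}$$
The first inequality is where $2s\le M-1$ is used.

**Lemma 1.** *Fix a constant $C'$. Let $f$ be a vector-valued polynomial of degree at most $C'p$ in the entries of at most $C'$ projections from $\mathfrak P_\ell$. Both $\mathfrak P_\ell$ and the set of directions $f/\|f\|$ have $e^{-C'\Lambda}$-nets of size at most $e^{C\ell h}$. The constant $C$ does not depend on the coefficients of $f$.*

*Proof.* In the sparse case there are at most $(p+1)^{C'\ell R}$ tuples of projections.

In the low-rank case, a generator is a polynomial of bounded degree in at most $M\ell Rd$ entries of orthonormal bases, padded with zeros. For the second kind of generator this uses $\prod_{k\in S}\dim V_k\le d$. There are boundedly many shapes of signed sums. It thus suffices to treat the directions of one polynomial map of degree $\Delta\le Cp$ in $a\le C\ell Rd$ variables. Bounds of this type are known (Zhang & Kileel, 2023), and we give a short proof.

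Take $m$ directions at mutual distance at least $x\le1$. A Gaussian linear form gives opposite signs to two of them with probability at least $x/\pi$. Hence some $N=a+\lceil(2\pi/x)\log m\rceil$ linear forms give them $m$ distinct vectors of nonzero signs. By Warren (1968), $N\ge a$ polynomials of degree at most $\Delta$ in $a$ variables realize at most $(4e\Delta N/a)^a$ such vectors. So $y=m^{1/a}$ satisfies $y\le C(\Delta/x)(1+\log y)$, which gives $m\le(C\Delta/x)^{2a}$.

A maximal separated set is a net. For $\mathfrak P_\ell$ itself, apply this bound to $P/\|P\|$ at precision $x/\sqrt p$, separately for each rank. ∎

We call $(F,F')$ a **$(\delta,\omega)$-surrogate** of $B$ if there is a number $c_0$ such that, for all $\ell\ge1$ and $P\in\mathfrak P_\ell$,
$$\begin{aligned}\big|\langle F,PF'\rangle-\|PB\|^2\big|&\le\delta\|PB\|^2+\ell\omega,\\ \big|\langle F,P^\perp F'\rangle-c_0-\|P^\perp B\|^2\big|&\le\delta\|P^\perp B\|^2+\ell\omega.\end{aligned}$$
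For $\delta\le1$ and any projection $Q$,
$$\big|\|QB\|^2-\|QA\|^2\big|\le\tfrac\delta3\|QA\|^2+\tfrac4\delta\|B-A\|^2 .$$
It follows that
$$\text{a }(\delta/3,\omega)\text{-surrogate of }B\text{ is a }\big(\delta,\ \omega+6\|B-A\|^2/\delta\big)\text{-surrogate of }A. \tag{4}$$

### A.2. The Head and Tail Steps

**Lemma 2.** *Let $(F,F')$ be a $(1/2,\omega)$-surrogate of $G$. Let $P$ project onto $\mathrm{Head}_{g\ell}(F,F')$, where $\ell$ is constant. Then every $B$ of level $\ell$ satisfies*
$$|\langle P^\perp G,B\rangle|\le\Big(\frac{\|G\|}{16\kappa}+C\sqrt\omega\Big)\|B\| .$$

*Proof.* Consider one of the selections made by the head step. Let $Q_{\rm top}$ project onto the selected groups or eigenvectors. Let $Q$ project onto at most $\ell R$ unselected groups, or onto a space of dimension at most $\ell R$ orthogonal to the selected eigenvectors. For the selection of $W_S$, both projections include the factor $\Pi_S$. By the ordering,
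$$\langle F,QF'\rangle\le g^{-1}\max\{\langle F,Q_{\rm top}F'\rangle,0\}.$$
The surrogate property then gives
$$\|QG\|^2\le3\|G\|^2/g+4g\ell\omega. \tag{5}$$
In the sparse case, apply (5) to the unselected groups in the support of $B$.

In the low-rank case, write $P^\perp=\sum_{|S|\le s}Q_S$. Here $Q_S=\Pi_S$ if $|S|<s$, and $Q_S=P_{W_S}^\perp\Pi_S$ if $|S|=s$. Let $B\in\mathcal K(V',W')$, and split $B=\sum_{|J|\ge s}B_J$ into the blocks of $V'$.

If $S\ne J$, there is a mode $k\in J\setminus S$. The mode-$k$ fibers of $Q_SB_J$ lie in $P_{V_k}^\perp V_k'$, which has dimension at most $\ell R$ and is orthogonal to $V_k$.

If $S=J$, then $Q_SB_S$ lies in the range of $\Pi_S$. Its merged mode lies in the projection of $W_S'$ onto $(\bigotimes_{k\in S}V_k)\cap W_S^\perp$, again a space of dimension at most $\ell R$.

In both cases $|\langle G,Q_SB_J\rangle|\le\|QG\|\|B\|$ for some $Q$ satisfying (5). Sum over the at most $4^M$ pairs $(S,J)$ and use $4^M\sqrt{3/g}\le1/(16\kappa)$. ∎

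**Lemma 3.** *Let $B\in E_1\otimes\cdots\otimes E_K\otimes E_0$, with $K\le M$ and $\dim E_k\le d$ for $k\ge1$. Suppose $(\bigotimes_kP_{U_k}^\perp)B=0$ for subspaces $U_k\subseteq E_k$ of dimensions $r_k\le R$. Write*
$$e(H)=\langle B,(\textstyle\bigotimes_kH_k)B\rangle,\qquad \tau(H)=\sum_k\operatorname{tr}(I-H_k),\qquad w=\sum_k\lambda_kr_k .$$
*Suppose that, for some $c_0$ and all $0\preceq H_k\preceq I$,*
$$\big|\langle F,(\textstyle\bigotimes_kH_k)F'\rangle-c_0-e(H)\big|\le\delta e(H)+\delta\lambda\big(R+\tau(H)\big). \tag{6}$$
*If $\beta\le1/2$ and $\delta\le\beta^4/C_M$ for a large enough $C_M$, then flip-flop returns spaces with*
$$\lambda_k\dim Z_k\le w+C_M\beta\lambda R,\qquad \|(\textstyle\bigotimes_kP_{Z_k}^\perp)B\|^2\le C_M\beta^{-K}\lambda R .$$
*It makes at most $Cd\log\big(3+(\|F\|\|F'\|+\|B\|^2)/\lambda\big)$ updates.*

*Proof.* Let $H$ be the final iterate. Put $e=e(H)$, $\tau=\tau(H)$, $\tau_k=\operatorname{tr}(I-H_k)$ and $\chi=4\delta(e+\lambda R+\lambda\tau)$. Suppose a feasible $H'$ differs from $H$ only in mode $k$, with $e(H')\le2e$ and $\tau(H')\le\tau+R$. The stopping rule and (6) give
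$$e(H')-e-\lambda_k(\log\det H_k'-\log\det H_k)\ge-\chi. \tag{7}$$

First take $H_k'=H_k+\beta H_k(I-H_k)$. Then $H_k'\preceq I$ and $e(H')\le(1+\beta)e$. By concavity, the log-determinant grows by at least $\tau_k\log(1+\beta)\ge\tau_k\beta/(1+\beta)$. Hence
$$\lambda_k\tau_k\le(1+\beta)(e+\chi/\beta). \tag{8}$$

Next let $\widetilde B=(\bigotimes_kH_k^{1/2})B$, and let $Q_k$ project onto $H_k^{1/2}U_k$. Take $H_k'=H_k^{1/2}(I-\beta Q_k)H_k^{1/2}$. This lowers $e$ by $\beta\|Q_k\widetilde B\|^2$ and lowers the log-determinant by at most $r_k\beta/(1-\beta)$. By (7),
$$\|Q_k\widetilde B\|^2\le\lambda_kr_k/(1-\beta)+\chi/\beta .$$
The tensor $B$ is a sum of terms, each having its mode-$k$ fibers in $U_k$ for some $k$. Therefore $\prod_k(I-Q_k)\widetilde B=0$. The $Q_k$ commute, so $I-\prod_k(I-Q_k)\preceq\sum_kQ_k$. Thus
$$e=\|\widetilde B\|^2\le\sum_k\|Q_k\widetilde B\|^2\le\frac w{1-\beta}+\frac{K\chi}\beta. \tag{9}$$

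Insert (8) and (9) into the definition of $\chi$, using $\lambda_k\ge\beta\lambda$ and $w\le K\lambda R$. This gives $\chi\le C_M\delta\beta^{-2}(\lambda R+\chi)$, and so $\chi\le\beta^2\lambda R$. Hence $e$ and each $\lambda_k\tau_k$ are at most $w+C_M\beta\lambda R$. The two claims follow from $\dim Z_k\le\tau_k/(1-\beta)$ and $P_{Z_k}^\perp\preceq H_k/\beta$.

For the running time, put $N=\lambda R+\lambda d\log(3+\|F\|\|F'\|/(\beta\lambda))$. At every iterate, the eigenvalues of $H_k$ are at least $\min\{1,\beta\lambda/(\|F\|\|F'\|)\}$. So the penalty in (1) lies between $\beta\lambda\tau$ and $KN$, and also $\lambda\tau\le KN$. By (6),
$$-\lambda R\le\Phi-c_0\le2e+C_MN .$$
Suppose $\Phi-c_0\ge CN$ with $C$ large. Some $k$ has $\|Q_k\widetilde B\|^2\ge e/K$, and the second move above lowers $\Phi$ by at least $\beta e/K-\lambda R-\chi\ge\beta e/(2K)$. The best block update does at least as well. Hence $\Phi-c_0$ decreases geometrically from at most $2\|B\|^2+\lambda R$ until it is below $CN$. After that, each update gains at least $\delta\lambda R$. ∎

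**Lemma 4.** *The constants $\beta,\delta,\ell_0,\ell_1$ can be chosen so that the following holds. If $(F,F')$ is a $(\delta,\omega)$-surrogate of $A\in\mathcal V^\circ$, then $\mathcal V=\mathrm{Tail}(F,F';\omega)$ satisfies $\|P_{\mathcal V}^\perp A\|^2\le C\omega$ and belongs to*
$$\mathfrak M=\{\mathcal V\in\mathfrak K_{\ell_0}:\dim\mathcal V\le(1+\varepsilon_1)D\}.$$

*Proof.* Take $\delta\le1/2$. In the sparse case, let $Q$ project onto the active groups that were missed. Let $Q'$ project onto equally many selected inactive groups. Then
$$\tfrac12\|QA\|^2-\omega\le\langle F,QF'\rangle\le\langle F,Q'F'\rangle\le\omega .$$

In the low-rank case, it suffices to check (6) when every $H_k$ is a projection. Indeed, $H_k$ is the mean of its spectral projection onto $(x_k,1]$, for independent uniform $x_k\in[0,1]$. The two energies and $\tau$ are affine in each $H_k$, so (6) survives averaging. Let $U_k$ be the span of all the $u_{j,k}$.

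*Stage 1.* For projections $H_k$, we have $I-\bigotimes_kH_k\in\mathfrak P_\ell$ with $\ell\le1+\tau/R$. So (6) holds. Every $S_j$ meets $J$, which gives $(\bigotimes_{k\in J}P_{U_k}^\perp)A=0$. Lemma 3 yields $\dim V_k\le\ell_1R$ for an integer $\ell_1$ depending only on $M$. The complement of any set of fewer than $s$ modes contains some $J$. Hence Lemma 3 also gives
$$\sum_{|S|<s}\|\Pi_SA\|^2\le C\omega .$$

*Stage 2.* Fix $S$ with $|S|=s$, and let $R_S=\#\{j:S_j=S\}$. For projections $H_k$, we have $(\bigotimes_kH_k)\Pi_S\in\mathfrak P_\ell$ with $\ell\le\ell_1(1+\tau/R)$. So (6) holds for $B=\Pi_SA$, with $c_0=0$.

The terms of $A$ with $S_j=S$ span at most $R_S$ directions of the merged mode. Every other term has a mode $k\in S_j\setminus S$. After applying $\Pi_S$, its fibers in that mode lie in $P_{V_k}^\perp U_k$. Thus Lemma 3 applies with $w\le\lambda(R_S+M\beta R)$. It gives
$$\dim W_S\le R_S+C_M\beta R,\qquad \dim V_k^+\le C_MR/\beta .$$

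Choose $\beta$ so that $\sum_S\dim W_S\le(1+\varepsilon_1/2)R$. Then choose $\delta$ as required by Lemma 3, and take $\ell_0=\lceil C_M/\beta\rceil$. For small $c$, (2) shows that $\mathcal V\in\mathfrak M$.

Finally, $\mathcal V$ contains every block of $V$ indexed by more than $s$ modes. Inside block $S$, it contains the orthogonal complement of $\bigotimes_kZ_k^\perp$. So $\|P_{\mathcal V}^\perp A\|^2$ is at most the sum of the residual energies of the two stages, which is at most $C\omega$. ∎

### A.3. Uniform Probabilistic Bounds

We work on the event that the design and the standardized noise have norm at most $e^{C\Lambda}$. Its failure probability is included in the bounds below.

**Lemma 5.** *With probability at least $1-1/(4n)$, the main design is injective on every $\mathcal V\in\mathfrak M$, and*
$$\|\widehat A_{\mathcal V}-A^\star\|_\Sigma^2\le(1+\varepsilon/4)\,\mathsf r+C_0\|P_{\mathcal V}^\perp A^\star\|^2\quad\text{for all }\mathcal V\in\mathfrak M,$$
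*where $C_0$ depends only on $(\kappa,\varepsilon)$.*

*Proof.* Let $P=P_{\mathcal V}$ and $m=\dim\mathcal V$. The fit is $\widehat A_{\mathcal V}=\Psi Y$, where
$$\Psi=(PX^\top XP/n_0+P^\perp)^{-1}PX^\top/n_0. \tag{10}$$
Therefore $\widehat A_{\mathcal V}-A^\star=(\Psi X-I)P^\perp A^\star+\Psi E$.

Since $n-D\ge\varepsilon n/2$, we have $n_0-m\ge(1-\varepsilon/25)(n-D)$. Hence $m/(n_0-m)\le(1+\varepsilon/15)D/(n-D)$. In a $\Sigma$-orthonormal basis of $\mathcal V$, the restriction of $X$ is a standard Gaussian matrix. Fix $\mathcal V$, a column $z$ of $E$ and a unit vector $x$. Except with probability $Ce^{-D/C}$,
$$\|XB\|\ge\frac{\varepsilon\sqrt n}{10}\|B\|_\Sigma\ \ (B\in\mathcal V),\qquad \|\Psi z\|_\Sigma^2\le\Big(1+\frac\varepsilon{12}\Big)\frac{\eta^2D}{n-D},\qquad \|Xx\|\le2\sqrt{\kappa n}.$$

Take a union bound over the columns, a net for $P$, and a net for the directions of each column of $P^\perp A^\star$. By Lemma 1 there are at most $e^{Ch}$ cases, and $h\le cD$. The quantities above are $e^{C\Lambda}$-Lipschitz near the net points after dividing the noise by $\eta$. For $\Psi$, this holds because the matrix inverted in (10) has smallest eigenvalue at least $1/C$ there. So the bounds extend to all of $\mathfrak M$ with slightly worse constants.

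We obtain $\|\Psi E\|_\Sigma^2\le(1+\varepsilon/10)\mathsf r$ and $\|(\Psi X-I)P^\perp A^\star\|_\Sigma\le C\|P^\perp A^\star\|$. The claim follows from $(a+b)^2\le(1+\varepsilon/10)a^2+(1+10/\varepsilon)b^2$. ∎

Given $\mathcal V$ and projections $P_0,\dots,P_{L-1}$, define the population chain by
$$B_0=\widehat A_{\mathcal V},\qquad G_j=\Sigma(A^\star-B_j),\qquad B_{j+1}=B_j+P_jG_j/\kappa .$$

**Lemma 6.** *Fix constants $L$ and $\ell_*$, and condition on a main sample satisfying Lemma 5. With probability at least $1-1/(4n)$, the following holds for all $\mathcal V\in\mathfrak M$ and all projections $P_j$ onto members of $\mathfrak K_{\ell_*}$. Each pair $(\widehat G_j,\widehat G_j')$ is a $(\delta/3,\omega)$-surrogate of $G_j$, and $(F_L,F_L')$ is a $(\delta/3,\omega)$-surrogate of $B_L$, where*
$$\omega=C\sqrt c\,\big(\|\widehat A_{\mathcal V}-A^\star\|^2+q\eta^2\big)\frac Dn .$$

*Proof.* The surrogate inequalities add over columns, so we treat one column and take a union bound over the $q$ columns. Put $\zeta_j=\widehat G_j-\Sigma(A^\star-F_j)$. Then
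$$\begin{aligned}F_{j+1}-B_{j+1}&=(I-P_j\Sigma/\kappa)(F_j-B_j)+P_j\zeta_j/\kappa,\\ \widehat G_j-G_j&=\zeta_j-\Sigma(F_j-B_j).\end{aligned} \tag{11}$$
Let $\xi$ denote any one of $F_L-B_L$ and $\widehat G_j-G_j$, and let $\xi'$ be its primed counterpart. Both are linear in the vector $(A^\star-B_0,\eta)$. They vanish if this vector is zero, so we may normalize it to length one.

*Step 1: fixed parameters.* Fix this unit vector and the $P_j$. Condition on the batches before $j$. The residual $f=Y_j-X_jF_j$ is $N(0,\sigma_j^2I)$, with $\sigma_j^2=\|A^\star-F_j\|_\Sigma^2+\eta^2$.

Write $X_j=Z\Sigma^{1/2}$, and let $y$ be a unit vector along $\Sigma^{1/2}(A^\star-F_j)$, chosen arbitrarily if this is zero. The matrix $Z(I-yy^\top)$ is independent of $f$. On an enlarged probability space, therefore,
$$(I-yy^\top)Z^\top f=\|f\|(I-yy^\top)\gamma_j,$$
where $\gamma_j$ is a standard Gaussian vector independent of the past. The scalar $y^\top\Sigma^{-1/2}\zeta_j$ is a centered mean of $n'$ independent subexponential variables of scale $C\sigma_j$.

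Let $K_0$ be a large constant. Since $K_0h\le n'$ for small $c$, except with probability $Ce^{-K_0h}$ we have
$$\zeta_j=a_j\Sigma^{1/2}\gamma_j+z_j,\qquad |a_j|\le\frac{C\sigma_j}{\sqrt n},\qquad \|z_j\|\le C\sigma_j\sqrt{\frac hn},\qquad \|P_j\Sigma^{1/2}\gamma_j\|\le C\sqrt n .$$
The last bound uses $\operatorname{rank}P_j\le CD$. It follows that $\|P_j\zeta_j\|\le C\sigma_j$ and $\sigma_{j+1}\le C\sigma_j$. As $L$ is constant, all $\sigma_j$ are at most $C$. By (11),
$$\xi=\sum_{j<L}a_jN_j\gamma_j+z,\qquad |a_j|\le C/\sqrt n,\qquad \|z\|\le C\sqrt{h/n}, \tag{12}$$
where the $N_j$ are deterministic matrices of operator norm at most $C$. The same holds for $\xi'$, and all the vectors $\gamma_j,\gamma_j'$ are independent.

*Step 2: fixed tests.* Fix $P\in\mathfrak P_\ell$ and a unit vector $x$. Except with probability $Ce^{-K_0\ell h}$, the following bounds and their primed versions hold:
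$$|\langle N_j\gamma_j,x\rangle|\le C\sqrt{\ell h},\qquad \|PN_j\gamma_j\|\le C\sqrt{\ell\varrho},\qquad |\langle PN_j\gamma_j,N_i'\gamma_i'\rangle|\le C\ell\sqrt{\varrho h}.$$
The second uses $h\le\varrho$, and the third follows by conditioning on $\gamma_j$. Together with (12), they give
$$|\langle\xi,x\rangle|+|\langle\xi',x\rangle|\le C\sqrt{\ell h/n},\qquad |\langle\xi,P\xi'\rangle|\le C\ell\sqrt{\varrho h}/n. \tag{13}$$

*Step 3: uniformity.* By (10) and Cramer's rule, $B_0$ is a polynomial of degree at most $Cp$ in $P_{\mathcal V}$, divided by a positive polynomial of degree at most $Cp$. So Lemma 1 applies to the direction of $(A^\star-B_0,\eta)$. It also applies to the directions $x$ of $QB_L$ and $QG_j$, for $Q\in\{P,P^\perp\}$. All these nets are independent of the small batches.

The parameters of Step 1 have a net of size $e^{Ch}$, and those of Step 2 have a net of size $e^{C\ell h}$. The normalized errors are polynomials of bounded degree in the parameters of Step 1, and they are $e^{C\Lambda}$-Lipschitz. The net constants therefore do not depend on $K_0$. Take $K_0$ large and apply a union bound to Step 1, and then to Step 2 over all $\ell$. This gives (13) for all parameters.

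*Step 4: energies.* Let $B$ be the population tensor corresponding to $\xi$. Then
$$\langle B+\xi,Q(B+\xi')\rangle-\|QB\|^2=\langle\xi+\xi',QB\rangle+\langle\xi,Q\xi'\rangle .$$
By (13), the first term is at most $(\delta/3)\|QB\|^2+C\ell h/n$ in absolute value. The second is $\langle\xi,P\xi'\rangle$ if $Q=P$. It is $c_0-\langle\xi,P\xi'\rangle$ if $Q=P^\perp$, with $c_0=\langle\xi,\xi'\rangle$. By (3), $h\le\sqrt{\varrho h}\le\sqrt c\,D$. Undo the normalization and sum over columns. ∎

### A.4. Proof of Theorem 3

Consider the rounds for the model of $\mathcal V^\circ$. Put
$$A^\circ=P_{\mathcal V^\circ}A^\star,\qquad b=\|A^\star-A^\circ\|^2,\qquad v=q\eta^2D/n .$$
Then $v\le\mathsf r\le2v/\varepsilon$. Set
$$C_1=\kappa(4/\varepsilon+C_0),\qquad \theta=\frac{\varepsilon}{32(C_0+1)(C_1+1)} .$$
We work on the events of Lemmas 5 and 6. We also assume that $\|Y\|^2/n_0$ is within a factor 2 of $\|A^\star\|_\Sigma^2+q\eta^2$, which fails with probability at most $1/(4n)$.

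**One round.** We show that $\theta_1,L,C_2$ can be chosen with the following property. If a round starts from $\mathcal V\in\mathfrak M$ with
$$\|\widehat A_{\mathcal V}-A^\star\|^2+v+C_2b\le u, \tag{14}$$
then it returns $\mathcal V'\in\mathfrak M$ with
$$\|P_{\mathcal V'}^\perp A^\star\|^2\le\theta u. \tag{15}$$

Lemma 6 is uniform in the projections, so it covers those chosen by the algorithm. By (14), it applies with $\omega\le C\sqrt c\,u$. Let $\phi_j=\|A^\star-B_j\|_\Sigma^2$. Expanding the square gives
$$\phi_{j+1}\le\phi_j-\|P_jG_j\|^2/\kappa .$$
By induction, $\Delta_j=A^\circ-B_j$ has level $(1+g)^j(\ell_0+1)$. If $\phi_j>4\kappa b$, then
$$\|G_j\|\le\sqrt{\kappa\phi_j},\qquad \langle G_j,\Delta_j\rangle\ge\phi_j-\sqrt{\kappa\phi_jb}\ge\phi_j/2,\qquad \|\Delta_j\|\le2\sqrt{\kappa\phi_j}.$$
Lemma 2 then yields
$$\|P_jG_j\|\ge\frac{\langle G_j,\Delta_j\rangle}{\|\Delta_j\|}-\frac{\|G_j\|}{16\kappa}-C\sqrt\omega\ge\frac3{16}\sqrt{\phi_j/\kappa}-C\sqrt\omega .$$
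The right side is at least $\frac18\sqrt{\phi_j/\kappa}$ once $\phi_j\ge C\omega$. Since $\phi_j$ never increases and $\phi_0\le\kappa u$,
$$\phi_L\le\max\Big\{\Big(1-\frac1{64\kappa^2}\Big)^L\kappa u,\ \frac{4\kappa u}{C_2},\ C\sqrt c\,u\Big\}.$$
Moreover, $\|B_L-A^\circ\|^2\le2\kappa\phi_L+2u/C_2$.

First choose $\theta_1$ so that the bound $C\theta_1u$ of Lemma 4 is at most $\theta u/4$. Then choose $L$ and $C_2\ge4/\theta$ large, and finally $c$ small, so that
$$\omega+6\|B_L-A^\circ\|^2/\delta\le\theta_1u .$$
By (4), $(F_L,F_L')$ is a $(\delta,\theta_1u)$-surrogate of $A^\circ$. Lemma 4 gives $\mathcal V'\in\mathfrak M$ and $\|P_{\mathcal V'}^\perp A^\star\|^2\le\theta u/2+2b\le\theta u$. This proves (15).

In such a round, $\|F_L\|^2$, $\|F_L'\|^2$ and $\|A^\circ\|^2$ are at most $e^{C\Lambda}u_0$, while $\lambda\ge\theta_12^{-T}u_0/R$. By Lemma 3, no flip-flop call exceeds its budget.

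**All rounds.** Let $u_t=2^{-t}u_0$ for $0\le t<T$, and put $u_*=2(C_1+1)v+2C_2b$. Condition (14) holds in round 0, because $b\le\|A^\star\|^2$ and $v\le q\eta^2$. If it holds in round $t$, then (15) and Lemma 5 give
$$\|\widehat A_{\mathcal V'}-A^\star\|^2+v+C_2b\le C_1(v+\theta u_t)+v+C_2b\le u_{t+1}/2+u_*/2 .$$
So it holds in round $t+1$ whenever $u_{t+1}\ge u_*$.

Let $t$ be the first index with $u_{t+1}<u_*$, or $T-1$ if there is none. Then (14) holds in round $t$, and $u_t\le2u_*+2^{1-T}u_0$. By Lemma 5, the fit recorded in this round has loss at most
$$(1+\varepsilon/4)\mathsf r+C_0\theta u_t\le(1+\varepsilon/2)\mathsf r+Cb+C2^{-T}\|A^\star\|^2. \tag{16}$$
Here we used the choice of $\theta$, the bound $2^{-T}q\eta^2\le v/D$, and the fact that $D$ is large.

**Validation.** At most $C_MpT$ fits are recorded over all models, and they are independent of the validation batch $(X_{\rm v},Y_{\rm v})$. For a fit with error $\Delta$, the mean validation error is a term common to all fits plus
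$$\big(\|X_{\rm v}\Delta\|^2-2\langle X_{\rm v}\Delta,E_{\rm v}\rangle\big)/n' .$$
Apply chi-square and Gaussian tail bounds to each column of each fit. With probability at least $1-1/(4n)$, this quantity differs from $\|\Delta\|_\Sigma^2$ by at most
$$\frac\varepsilon{20}\|\Delta\|_\Sigma^2+\frac{Cq\eta^2\Lambda}n\le\frac\varepsilon{20}\|\Delta\|_\Sigma^2+Cc\,\mathsf r$$
for all fits. The loss of the selected fit is therefore at most $\frac{1+\varepsilon/20}{1-\varepsilon/20}$ times the right side of (16), plus $Cc\,\mathsf r$. For small $c$ this is the claimed bound. The four failure probabilities sum to at most $1/n$. ∎

### A.5. Proof of Theorem 4

Let $m=\dim\mathcal V^\circ\le D$. In the sparse case, $m=D$. In the low-rank case, let $U_k$ be the span of the $u_{j,k}$, and let $W_S^\circ$ be the span of the products with $S_j=S$. The spaces $W_S^\circ\otimes\bigotimes_{k\notin S}U_k^\perp$ are mutually orthogonal and lie in $\mathcal V^\circ$. Hence
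$$m\ge R(d-R)^{M-s}\ge(1-Mc)D .$$
Each column of the oracle's error has squared $\Sigma$-norm distributed as $\eta^2\chi_m^2/\chi^2_{n-m+1}$. Chi-square concentration and a union bound over the columns prove the first claim.

For the second claim, we may assume $\widehat A\in\mathcal V^\circ$, since projection in the $\Sigma$-norm cannot increase the loss. Put an isotropic Gaussian prior of variance $a$ on the tensors in $\mathcal V^\circ$. The posterior is Gaussian. Anderson's inequality (1955) states that a centered Gaussian gives a symmetric convex set at least as much mass as any translate of it. So the posterior probability of a loss below $(1-\varepsilon)\mathsf r$ is largest when $\widehat A$ is the posterior mean. As $a\to\infty$, the centered posterior converges to the law of the oracle's error given the design. The first claim now gives the lower bound.

This argument does not depend on the mean of the prior. In the mode-wise model, for each $a$ we can take a mean of mode rank $R$ with arbitrarily large singular values. The prior mass on tensors violating a fixed signal condition then tends to zero, which proves the last claim. ∎
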